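# Logarithmically Many Uncorrected Updates Suffice for Off-Policy Control under Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy update rules trade off contraction rate, fixed-point bias and variance. The usual rules with low bias and low variance need a number of rounds that is nearly linear in the effective horizon $H$. We show that for control, a standard coverage assumption reduces this number to a logarithm.

Consider a finite discounted MDP with values in $[0,1]$ and a known behaviour policy with all-policy concentrability at most $C$. Our algorithm, Sum-trace, finds an $\varepsilon$-optimal policy using $O(C^4\varepsilon^{-2}(1+\log H))$ regressions, provided each has mean absolute error $O(\varepsilon/(CH))$. Its targets are uncut sums along behaviour trajectories. They contain no products of importance weights and have polynomial variance. The analysis rests on a new inequality: the total absolute advantage of the behaviour policy is at most $6C$ times its value, at every horizon.

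Evaluation admits no such speed-up. An algorithm that sees the data only through regressions of inverse-polynomial accuracy needs $\Omega(H/\log H)$ rounds to evaluate a given policy, even when $C=4$. Our gains are in the number of rounds, not the number of samples.

## 1 Introduction

An agent that learns from another policy's experience must decide how far along each trajectory to look. Importance weighting lets it look far, at a variance that grows exponentially with the distance (Precup et al., 2000). Retrace controls the variance by cutting traces (Munos et al., 2016), but then moves information only a few steps per update. Several successful agents use no correction and accept a bias (Hessel et al., 2018; Kapturowski et al., 2019).

Rowland, Dabney and Munos (2020) describe these choices as a trade-off between *contraction rate*, *fixed-point bias* and *variance*. They prove that the trade-off is unavoidable for evaluation, and leave its relation to control performance open. Two questions follow. (i) When do long uncorrected returns carry reliable information about other policies? (ii) Must a control algorithm pay for the trade-off as an evaluation algorithm does?

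We answer both under all-policy concentrability, the coverage assumption used in the analysis of fitted value iteration. Write $C$ for the concentrability coefficient and $H$ for the effective horizon.

For (i), we show that the map from rewards to uncorrected advantages has norm at most $6C$ in a natural $L^1$ space. This holds for every horizon and every number of states, with no mixing assumption.

For (ii), the answer is no. Given regressions of inverse-polynomial accuracy, and at a small fixed target error, the number of rounds behaves as follows.

| Task | Regression targets | Rounds |
|---|---|---|
| Control | uncorrected sums along whole trajectories | $O(C^4\log H)$ |
| Control, $C=4$ | any, spanning $O(\log H)$ steps | $\Omega(H/\log H)$ |
| Evaluation, $C=4$ | any | $\Omega(H/\log H)$ |

In this model, long returns are exponentially better than short ones, and finding a near-optimal policy is exponentially easier than evaluating a given one.

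Section 2 presents the inequality. Section 3 develops the algorithm, and Section 4 gives the lower bounds. All proofs are in the appendix.

### 1.1 Notation and preliminary definitions

We consider an MDP with finite state space $\mathcal X$, finite action space $\mathcal A$, transition kernel $P$, initial distribution $\nu_0$ and discount $\gamma\in(0,1)$. We set $H=1/(1-\gamma)$. Rewards are given by a function $r\ge0$, scaled so that $Q^*\le1$. Policies are stationary and Markov. The behaviour policy $\mu$ is known and gives every action positive probability. Unreachable states are discarded.

Write $Z_t=(X_t,A_t)$ and
$$d^\pi(x,a)=\sum_{t\ge0}\gamma^t\,\mathbb P_\pi\big(Z_t=(x,a)\big),\qquad d^\pi(x)=\sum_a d^\pi(x,a).$$
For a function $g$ on $\mathcal X\times\mathcal A$, let $J_g(\pi)=\sum_z d^\pi(z)g(z)$. We abbreviate $J=J_r$ and $J^*=\max_\pi J(\pi)$. A policy is $\varepsilon$-optimal if $J(\pi)\ge J^*-\varepsilon$. We use
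$$\langle f,g\rangle=\sum_z d^\mu(z)f(z)g(z),\qquad \|f\|_1=\langle|f|,1\rangle .$$
Note that $d^\mu$ has total mass $H$. Let $T$ be independent of the trajectory, with $\mathbb P(T=t)=(1-\gamma)\gamma^t$. Under $\mu$, the pair $Z_T$ has law $d^\mu/H$.

**Definition 1.1.** The behaviour policy has **concentrability** at most $C$ if $d^\pi(z)\le C\,d^\mu(z)$ for every policy $\pi$ and every pair $z$.

We assume this throughout, for a known $C\ge1$.

**Definition 1.2.** The **forward** and **backward** operators are
$$(Fg)(z)=\mathbb E_\mu\Big[\sum_{t\ge T}\gamma^{t-T}g(Z_t)\,\Big|\,Z_T=z\Big],\qquad (Bg)(z)=\mathbb E_\mu\Big[\sum_{t\le T}g(Z_t)\,\Big|\,Z_T=z\Big].$$

Thus $Fg$ is the action-value function of $\mu$ for the reward $g$, that is, the mean uncorrected return. Each operator is estimated by one regression on behaviour trajectories.

**Definition 1.3.** A **score** is a function $s:\mathcal X\times\mathcal A\to[-1,1]$ with $\sum_a\mu(a|x)s(x,a)=0$ for every $x$. We write $\mathcal S$ for the set of scores, and $|Q|_\mu=\max_{s\in\mathcal S}\langle s,Q\rangle$.

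The seminorm $|Q|_\mu$ measures how much $Q$ varies across actions, summed along a behaviour trajectory.

## 2 Coverage and uncorrected returns

Two examples indicate what coverage can contribute.

**A majority vote.** Suppose that $\mu$ takes $H$ uniformly random actions in $\{-1,+1\}$ and is rewarded if their sum is positive. Each action changes the expected return by about $H^{-1/2}$, so the absolute advantages sum to about $\sqrt H$. However, the state has to record the running sum. Another policy can steer that sum to values that $\mu$ rarely visits, so $C$ is large.

**A slow switch.** Suppose instead that there are two states, and that the action changes a switching probability of order $1/H$. Every action still matters, but each has an effect of order $1/H$. The absolute advantages now sum to a constant.

Our first result shows that bounded concentrability always forces a bounded total.

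**Theorem 2.1.** If $\mu$ has concentrability at most $C$, then
$$|Fg|_\mu\le 3C\,\|g\|_1\ \text{ for every } g,\qquad\text{equivalently}\qquad \|Bs\|_\infty\le 3C\ \text{ for every } s\in\mathcal S .$$
In particular, $\mathbb E_\mu\sum_t\gamma^t\,|Q^\mu(Z_t)-V^\mu(X_t)|\le 6C\,J(\mu)$.

The proof splits the behaviour into many numbered sub-populations. At every state, it gives the better actions to those with higher numbers. Each sub-population follows a valid policy, so by concentrability none can dominate any state. Every state therefore holds a wide range of numbers, and each unit of advantage increases the covariance between number and return. That covariance is bounded.

### 2.1 A horizon-free contraction

The $\alpha$-Retrace method of Rowland et al. (2020) evaluates the mixture $\pi_\alpha=\alpha\pi+(1-\alpha)\mu$. Take $\pi$ deterministic and $\mu$ uniform on two actions. Their contraction formula then shows that each update multiplies a constant error by at least $1-2/(\alpha H)$, whatever the value of $C$.

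The function $Q^{\pi_\alpha}$ is also the fixed point of
$$\mathcal R_\alpha Q=F\big(r+\alpha\gamma P(\pi-\mu)Q\big),\qquad ((\pi-\mu)Q)(x)=\sum_a\big(\pi(a|x)-\mu(a|x)\big)Q(x,a).$$
This is the operator of Harutyunyan et al. (2016) with $\lambda=1$ and target $\pi_\alpha$. It has no importance weights and never cuts a trace. Their convergence condition requires $\alpha$ of order $1/H$. Theorem 2.1 removes the horizon from this requirement.

**Proposition 2.2.** Let $\mu$ have concentrability at most $C$, and put $\rho=\max_{x,a}|\pi(a|x)/\mu(a|x)-1|$. For all $Q$ and $Q'$,
$$|\mathcal R_\alpha Q-\mathcal R_\alpha Q'|_\mu\le 3C\alpha\rho\,|Q-Q'|_\mu,\qquad \mathbb E_\mu\big|(\mathcal R_\alpha Q-\mathcal R_\alpha Q')(Z_0)\big|\le\alpha\rho\,|Q-Q'|_\mu .$$

For $\alpha\le1/(6C\rho)$, the error halves in every round. Such a target is still close to $\mu$, so its bias can be large. The next section removes this bias.

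## 3 A new off-policy update: Sum-trace

The weight that converts behaviour data into target data is usually written as a conditional mean of a product. It is also a conditional mean of a sum.

**Lemma 3.1.**

(a) $\langle Bh,g\rangle=\langle h,Fg\rangle$ for all $g$ and $h$.

(b) For every policy $\pi$, there is a score $s$ with $d^\pi/d^\mu=1+C\,Bs$.

(c) For every score $s$ and every $V:\mathcal X\to\mathbb R$, we have $\langle 1+C\,Bs,\;V-\gamma PV\rangle=\sum_x\nu_0(x)V(x)$.

By (c), every weight $w=1+C\,Bs$ satisfies the Bellman flow equations. It can fail to describe a policy only by being negative somewhere.

Sum-trace uses this as follows. It picks the score that looks best according to uncorrected returns, and estimates the resulting weight. Where the accumulated weight is negative, it has claimed to avoid a pair more often than $\mu$ visits it. It then raises a reward bonus on that pair, which makes further avoidance unprofitable.

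**Algorithm 1 (Sum-trace).** Given $\varepsilon\in(0,1]$, set
$$\eta=\frac{\varepsilon}{25C^4},\qquad K=\Big\lceil\frac{25C^4(1+\log H)}{\varepsilon^2}\Big\rceil,\qquad m_0=0 .$$
For $k=0,\dots,K-1$:

1. Set the bonus $g_k=\min\{1,\ e^{-\eta m_k}/H\}$.
2. Estimate $Q_k=F(r+g_k)$ by regression, obtaining $\hat Q_k$.
3. Choose $s_k\in\mathcal S$ maximising $\sum_a\mu(a|x)s(x,a)\hat Q_k(x,a)$ at each state $x$.
4. Estimate $w_k=1+C\,Bs_k$ by regression. Clip the estimate to $[-4C^2,4C^2]$, obtaining $\hat w_k$.
5. Set $m_{k+1}=m_k+\hat w_k+\varepsilon$.

Let $v=m_K/K+\varepsilon$. Output the policy $\hat\pi(a|x)\propto\mu(a|x)\max\{v(x,a),0\}$, using $\mu(\cdot|x)$ where this vanishes for all $a$.

Step 3 is a sort. The score is $+1$ on the better half of the behaviour's probability mass and $-1$ on the worse half. An action that straddles the median takes an intermediate value. Apart from the two regressions, every step acts on each state separately.

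### 3.1 Analysis

**Theorem 3.2.** Let $\mu$ have concentrability at most $C$, with $r\ge0$ and $Q^*\le1$. Whatever estimates the regressions return, the output of Algorithm 1 satisfies
$$J^*-J(\hat\pi)\le 3\varepsilon+2\zeta,\qquad\text{where}\qquad \zeta=\frac1K\sum_{k<K}\Big(C\,\|\hat Q_k-Q_k\|_1+\|\hat w_k-w_k\|_1\Big).$$

The theorem applies to any regression method, including function approximation, and errors are measured only under the behaviour distribution. Since $d^\mu$ has mass $H$, a mean absolute error of $\varepsilon/(2CH)$ in each regression gives $\zeta\le\varepsilon$.

Theorem 2.1 is what makes the number of rounds small. Each sampled backward target is a sum of about $H$ terms, yet its conditional mean satisfies $|w_k|\le1+3C^2$. The step size $\eta$ therefore need not shrink with $H$, and the clipping in Step 4 never increases the error.

### 3.2 Variance and finite samples

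The forward target lies in $[0,2H]$. The backward target $1+C\sum_{t\le T}s_k(Z_t)$ is a martingale stopped at an independent time, so its second moment is at most $1+C^2H$. Polynomially many trajectories therefore suffice.

**Corollary 3.3.** In the setting of Theorem 3.2, let each regression take tabular sample means over
$$N\ge36\,C^2H^4|\mathcal X||\mathcal A|/\varepsilon^2$$
fresh behaviour trajectories, each of expected length at most $2H$. Then $\mathbb E[J^*-J(\hat\pi)]\le5\varepsilon$.

This sample size is well above the minimax rate. Its role is to show that the small number of rounds does not hide an exponential variance.

## 4 Lower bounds

To compare Sum-trace with other methods, we allow arbitrary targets and count rounds.

**Definition 4.1.** A **regression algorithm with tolerance $\tau$** knows everything about the problem except $P$. In each round it submits functions $f(T,Z_0,Z_1,\dots)\in[-1,1]$, whose number is bounded by a fixed polynomial in $|\mathcal X|$. For each $f$ it receives a table that is within $\tau$ of $\mathbb E_\mu[f\mid Z_T=z]$ at every $z$. It may be adaptive and randomised, and its computation is unrestricted.

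The tolerance plays the role of a variance budget, because a target with a large range must be scaled down before it is submitted. Sum-trace is a regression algorithm with $2K$ rounds. The tolerance $\tau=\varepsilon^2/(25C^2H^3)$ gives it $\zeta\le\varepsilon$ (Appendix A.5).

**Theorem 4.2.** Let $\tau\in(0,1)$, and let $K\ge1$ and $n\ge\log_2(32/\tau)$ be integers. Put $L=2(K+1)n+2$ and suppose that $H\ge2L$. Fix a $K$-round regression algorithm with tolerance $\tau$. For each statement below, there is a two-action MDP with uniform $\mu$, $Q^*\le1$ and $C=4$, together with valid answers to the queries, for which the statement holds with probability at least $2/5$.

(a) When asked to estimate $J(\pi)$ for a given deterministic policy $\pi$, the algorithm errs by at least $1/8$.

(b) When asked for a policy, it returns one with $J^*-J(\hat\pi)\ge1/(8L)$.

(c) If its targets depend only on $T$ and on the pairs $Z_t$ with $|t-T|\le n$, then $J^*-J(\hat\pi)\ge1/8$.

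At inverse-polynomial tolerance, part (a) shows that evaluation needs $\Omega(H/\log H)$ rounds. Part (c) gives the same bound for control with targets of logarithmic span. Part (b) shows that control needs $\Omega(\min\{H,1/\varepsilon\}/\log(32/\tau))$ rounds, so a polynomial dependence on $1/\varepsilon$ is necessary.

The proof of Theorem 3.2 suggests why the two tasks differ. Evaluation must reproduce one prescribed occupancy measure. Control needs only a nonnegative one, and a violation of size $\varepsilon$ is repaired by mixing in $\varepsilon$ times the behaviour's occupancy. This costs $O(\varepsilon)$ in value at any horizon.

## 5 Related work

**Multi-step updates.** The trade-off framework and the mixed target are due to Rowland et al. (2020). Their lower bound concerns evaluation in the supremum norm, and is consistent with our results. The operator in Proposition 2.2 is that of Harutyunyan et al. (2016). Tang et al. (2020) relate it to Taylor expansions around $\mu$, and Ok et al. (2026) treat such operators as preconditioners. Kozuno et al. (2021) show that Peng's Q($\lambda$) reaches an optimal policy when the behaviour tracks the target, but is biased when the behaviour is fixed, as it is here. Laidlaw et al. (2023) observe that a few greedy steps from the random policy's values often suffice in benchmarks. Abraham et al. (2026) and Xu et al. (2026) are recent methods for long horizons.

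**Coverage and sample complexity.** Concentrability goes back to Munos (2003); see Chen and Jiang (2019), and Xie and Jiang (2020) for the occupancy form used here. Variance-reduced value iteration (Jin et al., 2024; arXiv:2612.20059) uses far fewer samples than Corollary 3.3, but takes on the order of $H$ sequential updates. Wang (2017) analyses a primal-dual method under a related bound on stationary distributions, with complexity polynomial in the mixing time. We know of no earlier method that uses only regressions on the trajectories of a fixed behaviour policy and attains a number of rounds logarithmic in $H$ under concentrability.

**Borrowed ideas.** Theorem 2.1 is an analogue of the weight lemma of Braverman et al. (2014), which bounds the total advantage in a regular branching program by a multiple of its width. Here the number of states is unrestricted, and concentrability replaces width. The majority example is related to the coin problem (Braverman et al., 2020).

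Lemma 3.1 restates the performance difference identity (Kakade and Langford, 2002). Backward sums of scores appear in Baxter and Bartlett (2001), and Morimura et al. (2010) use them to estimate derivatives of stationary distributions. The bonus update is a multiplicative weights method (Arora et al., 2012), with the capped weights of Domingo and Watanabe (2000).

Definition 4.1 adapts the statistical query model (Kearns, 1998). Our hard instance uses hidden state types as in Foster et al. (2022), and a resampling device in the spirit of Jia et al. (2024).

## 6 Conclusion

Concentrability bounds the total influence of the behaviour policy's actions on its return. As a result, logarithmically many uncorrected regressions solve off-policy control, while evaluation still needs nearly linearly many rounds.

The bound improves on value iteration only when $C^4/\varepsilon^2$ is small compared with $H$. The best dependence on $C$ is open, as is the gap between $1/\varepsilon$ and $1/\varepsilon^2$. Sum-trace also uses a backward regression, so it is not an update of a Q-function alone. We do not know whether forward regressions suffice, or whether few rounds can be combined with minimax sample complexity.

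## Appendix A: Proofs

We use the performance difference identity (Kakade and Langford, 2002). For every $g$ and $\pi$,
$$J_g(\pi)-J_g(\mu)=\sum_x d^\pi(x)\sum_a\big(\pi(a|x)-\mu(a|x)\big)(Fg)(x,a).\tag{1}$$

### A.1 Proof of Theorem 2.1

Since $|\cdot|_\mu$ is a seminorm, splitting $g$ into positive and negative parts reduces the first claim to the case $g\ge0$. Let $s\in\mathcal S$ attain $|Fg|_\mu$, and put
$$b(x)=\sum_a\mu(a|x)s(x,a)(Fg)(x,a).$$
Changing the sign of a score at one state gives another score, so $b\ge0$.

**Splitting the behaviour.** Fix an integer $N$. Let $p$ assign a probability vector $(p_1(x),\dots,p_N(x))$ to each state, and define
$$q_i(x)=\sum_j p_j(x)\operatorname{sign}(i-j),\qquad \pi_i(a|x)=\mu(a|x)\big(1+q_i(x)s(x,a)\big).$$
As $|q_i|\le1$, each $\pi_i$ is a policy. By antisymmetry $\sum_ip_iq_i=0$, and hence
$$\sum_ip_i(x)\pi_i(a|x)=\mu(a|x).\tag{2}$$
Define $p'$ by
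$$d^\mu(y)\,p_i'(y)=\frac{\nu_0(y)}N+\gamma\sum_{x,a}d^\mu(x)\,p_i(x)\,\pi_i(a|x)\,P(y|x,a).$$
By (2) and the flow equation for $\mu$, each $p'(y)$ is a probability vector. So $p\mapsto p'$ is a continuous map of a product of simplices into itself. By Brouwer's theorem it has a fixed point, which we now take as $p$.

At this fixed point, $Np_id^\mu$ solves the flow equation of $\pi_i$. That equation has a unique solution, so
$$d^{\pi_i}(x)=Np_i(x)\,d^\mu(x).$$
Concentrability now gives $p_i(x)\le C/N$. Equation (2) gives $\sum_iJ_g(\pi_i)=NJ_g(\mu)$.

**Comparing the returns.** By (1),
$$J_g(\pi_i)-J_g(\mu)=N\sum_xd^\mu(x)\,p_i(x)\,q_i(x)\,b(x).$$
Multiply by $i/N$ and sum over $i$. Since $J_g(\pi_i)\ge0$ and $i/N\le1$,
$$\sum_xd^\mu(x)\,b(x)\sum_i i\,p_i(x)q_i(x)\;\le\; NJ_g(\mu)-\frac{N+1}2J_g(\mu)\;\le\;\frac N2\|g\|_1.\tag{3}$$

Fix $x$ and write $\Phi_k=p_1(x)+\dots+p_k(x)$. Then
$$\sum_i i\,p_iq_i=\sum_{i>j}p_ip_j(i-j)=\sum_k\Phi_k(1-\Phi_k)\ge\frac NC\sum_kp_k\Phi_k(1-\Phi_k).$$
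The last sum is a Riemann sum for $\int_0^1u(1-u)\,du=1/6$. Its mesh is at most $C/N$ and the integrand is 1-Lipschitz, so it is at least $1/6-C/N$. As $b\ge0$, inequality (3) yields
$$\Big(\frac N{6C}-1\Big)|Fg|_\mu\le\frac N2\|g\|_1 .$$
Letting $N\to\infty$ proves $|Fg|_\mu\le3C\|g\|_1$.

The equivalence with $\|Bs\|_\infty\le3C$ follows from Lemma 3.1(a) and the duality of $L^1$ and $L^\infty$.

For the last claim, let $s(x,a)$ be the indicator of $Q^\mu(x,a)>V^\mu(x)$, minus its mean under $\mu(\cdot|x)$. Then $s\in\mathcal S$ and $\langle s,Fr\rangle=\frac12\|Q^\mu-V^\mu\|_1$. Also $\|r\|_1=J(\mu)$. ∎

### A.2 Proof of Proposition 2.2

We may assume $\rho>0$. Put $\Delta=Q-Q'$ and $h=\alpha\gamma P(\pi-\mu)\Delta$, so that $\mathcal R_\alpha Q-\mathcal R_\alpha Q'=Fh$.

The flow equation gives $\gamma\sum_zd^\mu(z)P(y|z)\le d^\mu(y)$. The function $(\pi/\mu-1)/\rho$ is a score, and remains one after any state-wise changes of sign. Therefore
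$$\|h\|_1\le\alpha\sum_yd^\mu(y)\,\big|((\pi-\mu)\Delta)(y)\big|\le\alpha\rho\,|\Delta|_\mu .$$
The first claim follows from Theorem 2.1. The second follows from $\mathbb E_\mu|Fh(Z_0)|\le\|h\|_1$. ∎

### A.3 Proof of Lemma 3.1

(a) Both sides equal $\mathbb E_\mu\sum_{t\le u}\gamma^u\,h(Z_t)\,g(Z_u)$.

(b) Let
$$s(x,a)=\frac1C\Big(\frac{d^\pi(x,a)}{d^\mu(x,a)}-\frac{d^\pi(x)}{d^\mu(x)}\Big).$$
Both ratios lie in $[0,C]$, and the second is the $\mu(\cdot|x)$-mean of the first. So $s\in\mathcal S$. By (1) and (a), for every $g$,
$$J_g(\pi)=\langle1,g\rangle+C\langle s,Fg\rangle=\langle1+C\,Bs,\,g\rangle .$$

(c) Telescoping gives $F(V-\gamma PV)=V$ and $\langle1,V-\gamma PV\rangle=\sum_x\nu_0(x)V(x)$. Since $V$ does not depend on the action, $\langle s,V\rangle=0$. Now apply (a). ∎

### A.4 Proof of Theorem 3.2

Let $e_k=C\|\hat Q_k-Q_k\|_1$ and $e_k'=\|\hat w_k-w_k\|_1$. Bars denote averages over $k<K$, so $\zeta=\bar e+\bar e'$. We write $v_+$ and $v_-$ for the positive and negative parts of $v$.

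**Each weight is optimistic.** Let $s^*$ be the score that Lemma 3.1(b) assigns to an optimal policy $\pi^*$. By the choice of $s_k$, we have $\langle s_k-s^*,\hat Q_k\rangle\ge0$. Hence $C\langle s_k-s^*,Q_k\rangle\ge-2e_k$. Lemma 3.1(a) and $g_k\ge0$ now give
$$\langle w_k,r+g_k\rangle\ge J_{r+g_k}(\pi^*)-2e_k\ge J^*-2e_k.\tag{4}$$

**The average weight is nearly nonnegative.** Define
$$\psi(u)=\int_{-\infty}^u\min\{1,e^t/H\}\,dt,\qquad \Psi_k=\langle\psi(-\eta m_k),1\rangle .$$
Then $\Psi_0=1$ and $g_k=\psi'(-\eta m_k)$.

We have $\psi'(u+t)\le e^t\psi'(u)$ for $t\ge0$, and the reverse inequality for $t\le0$. So for $|\Delta|\le1$,
$$\psi(u+\Delta)-\psi(u)\le\psi'(u)(e^\Delta-1)\le\psi'(u)(\Delta+\Delta^2).$$
Take $\Delta=-\eta(\hat w_k+\varepsilon)$. Then $|\Delta|\le5C^2\eta\le1$ and $\Delta^2\le25C^4\eta^2=\eta\varepsilon$. It follows that $\Delta+\Delta^2\le-\eta\hat w_k$. Using $0\le g_k\le1$ and (4),
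$$\Psi_{k+1}-\Psi_k\le-\eta\langle g_k,\hat w_k\rangle\le\eta\big(\langle w_k,r\rangle-J^*+2e_k+e_k'\big).$$

On the other hand, $\psi(u)\ge(u-\log H)_+$ and $\eta K\varepsilon\ge1+\log H$. Thus $\Psi_K\ge\eta K\|v_-\|_1$ and $\Psi_0\le\eta K\varepsilon$. Summing over $k$ and dividing by $\eta K$ gives
$$\|v_-\|_1\le\varepsilon+\langle\bar w,r\rangle-J^*+2\bar e+\bar e'.\tag{5}$$

**From weights to a policy.** Let $D=r+\gamma PV^{\hat\pi}-V^{\hat\pi}$ be the advantage function of $\hat\pi$, so that $|D|\le1$. Since $\hat\pi\propto\mu v_+$ at every state where $v_+$ is not identically zero, $\langle v_+,D\rangle=0$.

Applying Lemma 3.1(c) to the scores $\bar s$ and $0$ gives
$$\langle\bar w,D\rangle=\langle\bar w,r\rangle-J(\hat\pi),\qquad\langle1,D\rangle=J(\mu)-J(\hat\pi)\ge-1 .$$
Finally, $v_+=v+v_-$ and $\|v-\bar w-2\varepsilon\|_1\le\bar e'$. Therefore
$$0=\langle v_+,D\rangle\ge\langle\bar w,r\rangle-J(\hat\pi)-2\varepsilon-\bar e'-\|v_-\|_1 .$$
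Combining this with (5) gives $J^*-J(\hat\pi)\le3\varepsilon+2\bar e+2\bar e'$. ∎

### A.5 Proof of Corollary 3.3, and the required tolerance

**Sample means.** Take $N$ independent copies of a pair $(Z_T,Y)$. Let $f(z)=\mathbb E[Y\mid Z_T=z]$. Let $\hat f(z)$ be the sample mean over the $N_z$ copies with $Z_T=z$, or zero if $N_z=0$. Write $p_z=d^\mu(z)/H$ and $y_z=\mathbb E[Y^2\mid Z_T=z]$.

Given $N_z$, the mean squared error at $z$ is at most $2y_z/(N_z+1)$. For a binomial count, $\mathbb E[1/(N_z+1)]\le1/(Np_z)$. The inequalities of Jensen and Cauchy–Schwarz then give
$$\mathbb E\|\hat f-f\|_1\le H\sum_z\sqrt{2p_zy_z/N}\le H\sqrt{2|\mathcal X||\mathcal A|\,\mathbb E[Y^2]/N}.$$

For the forward regression, take $Y=\sum_{t=T}^{T+T'}(r+g_k)(Z_t)$, where $T'$ is an independent copy of $T$. Its conditional mean is $Q_k$, and $\mathbb E[Y^2]\le8H^2$. For the backward regression, $\mathbb E[Y^2]\le2C^2H$, and by Theorem 2.1 clipping does not increase the error.

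Applying these bounds conditionally on the earlier regressions,
$$\mathbb E\zeta\le6CH^2\sqrt{|\mathcal X||\mathcal A|/N}\le\varepsilon .$$
The corollary follows from Theorem 3.2. ∎

**Tolerance.** In the model of Definition 4.1, divide the discounted forward target by $2H$. This gives $\|\hat Q_k-Q_k\|_1\le2H^2\tau$.

Truncate the backward target $Y$ at $\pm\Lambda$, where $\Lambda=C\sqrt{H/\tau}$, and divide it by $\Lambda$. This gives
$$\|\hat w_k-w_k\|_1\le H\big(\Lambda\tau+\mathbb E[Y^2]/\Lambda\big)\le3CH^{3/2}\sqrt\tau .$$
For $\tau=\varepsilon^2/(25C^2H^3)$, these two bounds give $\zeta\le\varepsilon$.

### A.6 Proof of Theorem 4.2

**The MDPs.** The actions are $\pm1$. There is a start state, an absorbing end state, and layers $t=1,\dots,L$. Layer $t$ consists of the states $(t,i,\sigma)$ with $i\in\{1,\dots,M\}$ and $\sigma=\pm1$. Draw independent uniform signs $\omega$ and $\theta(t,i)$. The *type* of the state $(t,i,\sigma)$ is $\sigma\theta(t,i)$.

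On entering layer $t$, the index $I_t$ is drawn uniformly. The type $U_t$ evolves as follows.

- The first type is $U_1=A_0$.
- In a layer $t<L$, action $-1$ draws $U_{t+1}$ uniformly.
- In a layer $t<L$, action $+1$ keeps the type, except in the middle layer $\ell=L/2$, where it multiplies the type by $\omega$.
- Layer $L$ leads to the end state.

Action $+1$ earns $1/(2L)$ in layers $1,\dots,L-1$. States of type $+1$ in layer $L$ earn $1/2$. All other rewards are zero, so $Q^*\le1$.

Under the uniform policy, each pair in layer $t$ has probability $1/(4M)$. Under any policy it has probability at most $1/M$. At the start and end states the ratio is at most $2$. Hence $C=4$ is valid. Also $\gamma^L\ge1-L/H\ge1/2$.

**Answers that hide $\omega$.** Define the windows
$$W_k=\{kn+1,\dots,L-kn\},\qquad k=1,\dots,K+1 .$$
All of them contain $\ell$. Condition on the algorithm's random seed. We construct default answers such that the functions submitted in round $k$ depend only on the signs $\theta$ in layers outside $W_k$. This holds for $k=1$, because the rewards reveal only layer $L$.

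Fix a function $f$ submitted in round $k$, and a pair $z$ in layer $t$ whose state has type $b$. Average $\mathbb E_\mu[f\mid Z_T=z]$ over the signs $\theta$ in the layers $W_k\setminus\{t\}$, and call the result $\varphi(b,\omega)$. For pairs at the start or end state there is no $b$, and we treat $t$ as lying outside every window.

In this average, the visible signs $\sigma$ in layers $W_k\setminus\{t\}$ are uniform and independent of everything else. The state in layer $t$ is fixed by $z$. So $b$ and $\omega$ affect $\varphi$ only through the types in layers outside $W_k$. These include $U_1=A_0$.

Given $A_1,\dots,A_{L-1}$, the occurrences of action $-1$ cut the layers into runs. The initial types of the runs are independent uniform signs. Conditioning on $U_t=b$ leaves the law of these actions unchanged, and affects only the run containing $t$. The sign $\omega$ affects only the run containing $\ell$.

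Let $j\in W_{k+1}$. The run containing $j$ stays inside $W_k$ unless $A_{j-n},\dots,A_{j-1}$ are all $+1$, or $A_j,\dots,A_{j+n-1}$ are all $+1$. The pair $z$ fixes at most one of these actions. So the run leaves $W_k$ with probability at most $4\cdot2^{-n}$.

Apply this to $j=\ell$, and also to $j=t$ when $t\in W_{k+1}$. Define the default answer at $z$ to be
$$\varphi(+1,+1)\ \text{ if } t\in W_{k+1},\qquad \varphi(b,+1)\ \text{ otherwise}.$$
As $|f|\le1$, this differs from $\varphi(b,\omega)$ by at most $16\cdot2^{-n}\le\tau/2$. It depends only on signs $\theta$ outside $W_{k+1}$, which completes the induction.

**The answers are valid.** Flipping a sign $\theta(j,i)$ with $j\ne t$ changes the trajectory only when $I_j=i$. It therefore changes $\mathbb E_\mu[f\mid Z_T=z]$ by at most $2/M$. At most $LM$ signs were averaged, and $f$ does not depend on them. By McDiarmid's inequality, the true value differs from $\varphi(b,\omega)$ by more than $\tau/2$ with probability at most $2\exp(-\tau^2M/(8L))$.

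The total number of functions and pairs is polynomial in $M$. For large $M$, all default answers are therefore within $\tau$ of the truth with probability at least $9/10$. Let the oracle return the default answer when it is valid, and the exact answer otherwise. Then, with probability at least $9/10$, the algorithm's output equals its default output, which is independent of $\omega$.

**Part (a).** Let $\pi$ always play $+1$. Its values for $\omega=+1$ and $\omega=-1$ differ by $\gamma^L/2\ge1/4$. So an estimate independent of $\omega$ errs by at least $1/8$ with probability at least $1/2$. The algorithm therefore fails with probability at least $2/5$ on average over $(\theta,\omega)$, and hence for some choice of them.

**Part (b).** An optimal policy plays $A_0=\omega$ and then $+1$, collecting every reward. A trajectory with $A_0=-\omega$ either plays $-1$ in some layer before $L$, or misses the final reward. In both cases it loses at least $\gamma^L/(2L)\ge1/(4L)$. For at least one value of $\omega$, the default policy plays $-\omega$ first with probability at least $1/2$. It then loses at least $1/(8L)$, and we conclude as in (a).

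**Part (c).** Change the MDP so that, in layers $1,\dots,L-1$, action $-1$ has the same transitions as action $+1$. The type in each layer is still uniform under $\mu$, so $C=4$ remains valid. A wrong first action now loses at least $1/4$.

If $t\in W_{k+1}$, then $f$ sees only layers in $W_k$. So $\varphi$ depends on neither $b$ nor $\omega$.

Otherwise, since $L\ge(2k+2)n$, every layer outside $W_k$ that $f$ sees lies on the same side of the middle transition as $t$. The types in these layers all equal $b$. At the start state they equal $A_0$, and at the end state they equal a single uniform sign. So $\varphi$ does not depend on $\omega$.

The default answers thus equal $\varphi(b,\omega)$ exactly. The validity argument is unchanged, and the reasoning of (b) gives a loss of at least $1/8$. ∎
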